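# A Memory Threshold for Query-Optimal Clustering with a Faulty Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with a faulty oracle, $n$ items form $k$ hidden clusters. An oracle reports whether two items share a cluster, and each answer is correct with probability $(1+\delta)/2$. Peng and Zhang [COLT 2021] gave a polynomial time algorithm that makes the optimal number $\tilde O(nk/\delta^2)$ of queries, up to an additive term. It stores about $1/\delta^2$ members of a cluster and compares the remaining items with them.

We show that no query-optimal algorithm can store substantially less. Every adaptive algorithm with $\log^2 n\le S\le \delta^{-2}/\log^4 n$ bits of working memory needs $\tilde\Omega\big(nk^2/((S+k)\delta^4)\big)$ queries. Conversely, on large nearly-balanced instances, $\tilde O(1/\delta^2)$ bits suffice for the optimal query complexity, for any $k$. Thus a polylogarithmic reduction in memory multiplies the query complexity by $\tilde\Omega(\min\{k,1/\delta^2\})$. For constant $k$ we determine the whole tradeoff in the sublinear regime: it is $\tilde\Theta(n/\delta^2+n/(S\delta^4))$.

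## 1 Introduction

Clustering algorithms that use noisy queries are usually compared by their query complexity and running time. We study a third resource, working memory, in the model of Mazumdar and Saha [MS17].

**Model.** The set $V=[n]$ has an unknown partition into clusters $V_1,\dots,V_k$. For distinct $u,v$, the oracle holds an answer $\mathcal O(u,v)\in\{\pm1\}$. Its mean is $\delta$ if $u,v$ share a cluster and $-\delta$ otherwise. Answers to different pairs are independent, and repeating a query returns the same answer. The parameters $k$ and $\delta$ are known. As in [PZ21], the partition is *$b$-balanced* if every cluster has at least $bn/k$ items.

An algorithm has $S$ bits of memory, fresh random coins and a write-only output. It writes each item once, with a cluster name in $[k]$, in any order it likes. Every oracle call is counted, including a call that retrieves a forgotten answer. Our lower bound allows a free clock and arbitrary computation between queries, provided that only $S$ bits are carried from one query to the next. Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

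**Motivations.** Querying all pairs produces a graph from the stochastic block model (SBM). The oracle can therefore be viewed as a large adjacency matrix in external storage, and the number of queries as a lower bound on running time. The output is long, but the memory need not be, since an item can be forgotten once its name is written.

**State-of-the-art.** Mazumdar and Saha proved that $\Omega(nk/\delta^2)$ queries are necessary, even for nearly-balanced instances. Improving on the algorithms of [MS17, LMT20], Peng and Zhang [PZ21] recovered such instances in polynomial time with $O(nk\log n/\delta^2+k^4\log^2n/\delta^4)$ queries. Later work sharpened the first term [XH22], allowed semi-random noise [DMT22], and handled many small clusters [MPZ23].

The algorithm of [PZ21] first finds a *seed* in each cluster, that is, $\Theta(\log n/\delta^2)$ of its members. It then classifies the other items by majority votes against the seeds. This raises the following question.

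> *Is it necessary to remember a seed, or can a query-optimal algorithm run in much less than $1/\delta^2$ memory?*

The closest memory lower bounds we know restrict access to the input. Garg, He and Papakonstantinou [GHP26] proved a memory–query tradeoff for estimating the cost of correlation clustering, when the queried pairs are uniformly random. Shen, Zhu, Peng and Huang [SZPH26] proved one for distinguishing one cluster from two with random-walk queries. Neither covers algorithms that choose their pairs.

### 1.1 Our results

Our main result holds for all adaptive algorithms, and even for approximate recovery.

**Theorem 1.** *Let $2\le k\le n/\log^3n$, $\delta\ge n^{-1/2}$ and $\log^2n\le S\le\delta^{-2}/\log^4n$. Consider a randomized algorithm with $S$ bits of memory and at most $T$ queries. Suppose that on every $\frac12$-balanced instance, with probability at least $\frac12$, it names all but $n/16$ items correctly up to a permutation of the names. Then*
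$$T=\Omega\left(\frac{nk^2}{(S+k)\,\delta^4\log^6n}\right).$$

The upper limit on $S$ is best possible up to logarithmic factors.

**Theorem 2.** *Fix $b\in(0,1]$ and let $n\ge(k\log n/\delta)^6$. Any $b$-balanced partition can be recovered exactly, in polynomial time and with probability $1-o_n(1)$, using*

*(a) $O(\log^2n/\delta^2)$ bits and $O(nk\log n/\delta^2)$ queries; or*

*(b) $O(S)$ bits and $O(nk^3\log^2n/(S\delta^4))$ queries, for any $\log^2n\le S\le\delta^{-2}$.*

So the query complexity jumps at $S=\tilde\Theta(1/\delta^2)$. For example, let $k=1/\delta^2=n^{0.1}$. With $O(n^{0.1}\log^2n)$ bits, $\tilde O(n^{1.2})$ queries suffice. With $n^{0.1}/\log^4n$ bits, $\tilde\Omega(n^{1.3})$ queries are necessary.

For constant $k$, the main case considered in [PZ21], we match Theorem 1 throughout the sublinear regime.

**Theorem 3.** *Fix $k$ and $b$. There is a constant $C_0$ with the following property. If $S\ge\log^2n$ and*
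$$Q:=\frac{n\log n}{\delta^2}+\frac{n\log^2n}{S\delta^4}\le \frac{n^2}{C_0},$$
*then any $b$-balanced partition can be recovered exactly, in polynomial time and with probability $1-o_n(1)$, using $O(S)$ bits and $O(Q)$ queries.*

| # clusters | memory | query complexity | reference |
|---|---|---|---|
| $k$ | unrestricted | $\Omega(nk/\delta^2)$ | [MS17] |
| $k$ | unrestricted | $\tilde O(nk/\delta^2+k^4/\delta^4)$ | [PZ21] |
| $k$ | $\tilde O(1/\delta^2)$ | $\tilde O(nk/\delta^2)$ | Theorem 2(a) |
| $k$ | $S\le\delta^{-2}/\log^4n$ | $\tilde\Omega(nk^2/((S+k)\delta^4))$ | Theorem 1 |
| $O(1)$ | $S$ | $\tilde\Theta(n/\delta^2+n/(S\delta^4))$ | Theorems 1, 3 and [MS17] |

*Table 1: Bounds for nearly-balanced instances. The parameter ranges are given in the theorems.*

In particular, with polylogarithmic memory, $\tilde\Omega(n^2)$ queries are needed once $\delta\le n^{-1/4}$. This is the regime for which [PZ21] was designed. Taking $k=2$ and $\delta=\log n/\sqrt n$ also gives a time–space tradeoff for the dense SBM. Printing its communities requires $TS=\tilde\Omega(n^3)$ for $\log^2n\le S\le n/\log^6n$, although the input has fewer than $n^2$ bits.

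### 1.2 Earlier techniques and an outline of the proofs

We use the method of Borodin and Cook [BC82]. It cuts the computation into blocks and takes a union bound over the memory states in which a block can begin. We therefore need to show that a block of about $k^2/\delta^4$ adaptive queries names many items correctly only with exponentially small probability.

The usual information bound does not suffice. For two clusters, $\delta^{-4}$ queries can reveal about $\delta^{-2}\gg S$ bits, spread thinly over many pairs. For the task of detecting two clusters, He [He26] proved lower bounds of $\Omega(\delta^{-4})$ for non-adaptive algorithms and $\Omega(\delta^{-3})$ for adaptive ones, both at constant success probability.

**Our approach.** For two clusters, we track the fourth powers of the Fourier coefficients of the likelihood. Thinly spread information contributes little to them. We choose weights online so that their weighted sum barely grows in expectation (Section 2.1).

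For $k$ clusters, we compare two clusters at a time. If $k^2/\delta^4$ queries are spread evenly, only about $1/\delta^4$ of them fall inside $V_i\cup V_j$, which is too few to separate $V_i$ from $V_j$. If the queries instead concentrate on $V_i$, then the query graph itself separates $V_i$ from a typical $V_j$ at the first moment this happens.

Items of high degree need extra care, since one such item can place a $1/k$ fraction of all queries inside its own cluster. We handle them by making their queries free (Section 2.2). Section 3 combines these arguments.

Our algorithms (Section 4) use a seed that may be too small for a direct vote, and compare items with it through common neighbours. Such tests appear in [MS17, LMT20]. Yun, Lelarge and Proutiere [YLP14] applied spectral methods to common neighbours in memory-limited community detection.

### 1.3 What remains open for many clusters

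For $k\le S\le\delta^{-2}/\log^4n$, our upper and lower bounds differ by a factor of about $k$, and the gap is larger when $S<k$. Thus we locate the threshold for growing $k$, but determine the complexity below it only for constant $k$. Our upper bounds also assume balance. The conjecture in [PZ21] on the additive term $k^4/\delta^4$ concerns unrestricted memory and is not addressed here.

## 2 Two Tools for Two Clusters

Throughout, $n$ is sufficiently large and $L=\log n$. In Sections 2 and 3 the parameters are those of Theorem 1, so $L^6\le\delta^{-2}\le n$. Put
$$q_0=\lfloor\delta^{-4}L^{-2}\rfloor .$$
A two-cluster instance on a set $U$ of at most $n$ items is a vector $\sigma\in\{\pm1\}^U$. The answer to $e=\{u,v\}$ has mean $\delta\sigma_e$, where $\sigma_e=\sigma_u\sigma_v$. Decision trees and players remember all answers, so we assume they never repeat a query.

### 2.1 A fourth-moment bound for adaptive queries

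Let the coordinates $\sigma_u$ be independent, with means $\mu_u$ satisfying $|\mu_u|\le\mu<1$. Write $s_u=\sqrt{1-\mu_u^2}$, $\phi_u=(\sigma_u-\mu_u)/s_u$ and $\phi_A=\prod_{u\in A}\phi_u$. After queries $e_1,\dots,e_t$ with answers $y_1,\dots,y_t$, define
$$z_t(A)=\mathbf E_\sigma\Big[\phi_A\prod_{j\le t}(1+\delta y_j\sigma_{e_j})\Big],\qquad A\subseteq U.$$
Let $z(A)$ be the value at the leaf reached, and let $\Psi=\sum_A2^{-|A|}z(A)^4$.

We write $\mathbf E_0$ for expectation when the answers are independent fair signs. Let $F=\sum_A\hat F(A)\phi_A$ be a function of $\sigma$ whose coefficients depend on the leaf. Its expectation under the true oracle is
$$\mathbf E[F]=\mathbf E_0\Big[\sum_A\hat F(A)z(A)\Big].\tag{1}$$

**Lemma 4.** *Every decision tree of depth at most $q_0$ satisfies $\mathbf E_0[\Psi]\le2\exp(512\,\delta^2\mu^2q_0)$.*

*Proof.* We first define the weights. Let $\deg_t(u)$ count the first $t$ queries that contain $u$. For $e_t=\{u,v\}$, set $\kappa_t(u)=\sqrt{\deg_t(v)/\deg_t(u)}$ and $\kappa_t(v)=1/\kappa_t(u)$. This is an online version of the weights in the Schur test.

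Over the queries containing a fixed $u$, the denominators $\deg_t(u)$ are $1,2,\dots$. The other endpoints are distinct, so their degrees sum to at most $2q_0$. By Cauchy–Schwarz,
$$\sum_{t:\,u\in e_t}\kappa_t(u)\le\Lambda:=\sqrt{2q_0(1+\log q_0)}.$$
Note that $\delta^2\Lambda\le\sqrt{6/L}\le1/400$.

At time $t$, charge each set $A$ the amount
$$c_t(A)=\frac{|A|+2}{\sqrt{q_0}}+\sum_{u\in A\cap e_t}\kappa_t(u)+\frac{\sqrt{q_0}}{|A|}\mathbf 1[e_t\subseteq A],$$
where the last term is $0$ for $A=\emptyset$. We have
$$c_t(A)\,c_t(A\triangle e_t)\ge1.\tag{2}$$
If $|A\cap e_t|=1$, this follows from the middle terms. Otherwise, multiply the first term of the smaller set by the last term of the larger set.

Let $C_t(A)=\sum_{j\le t}c_j(A)$, and consider adding one item to $A$. The first terms change in total by at most $\sqrt{q_0}$, and the middle terms by at most $\Lambda$. The last terms sum to $\sqrt{q_0}\,a/|A|$, where $a\le\binom{|A|}2$ is the number of queried pairs inside $A$. Since $a$ increases by at most $|A|$, this sum changes by at most $\sqrt{q_0}$. Hence $C_t$ changes by at most $3\Lambda$. Also $C_t(\emptyset)\le2\Lambda$. The weights $w_t(A)=\exp(-36\delta^2C_t(A))$ therefore satisfy
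$$w_t(A\triangle D)\le2w_t(A)\ \text{ for }|D|\le2,\qquad w_t(A)\ge e^{-0.18}\,2^{-|A|}.\tag{3}$$
They are determined before $y_t$ is seen.

Now condition on the first $t-1$ answers, and write $e=e_t$ and $x=z_{t-1}$. Then $z_t(A)=x(A)+\delta y_tx'(A)$, where $x'(A)$ is defined like $x(A)$ with an extra factor $\sigma_e$. The identities $\sigma_u=\mu_u+s_u\phi_u$ and $\sigma_u\phi_u=s_u-\mu_u\phi_u$ give
$$|x'(A)|\le|x(A\triangle e)|+\mu\sum_{D\subsetneq e}|x(A\triangle D)|.$$
The right side has four terms, so
$$x'(A)^2\le4x(A\triangle e)^2+4\mu^2\sum_{D\subsetneq e}x(A\triangle D)^2,\qquad x'(A)^4\le64\sum_{D\subseteq e}x(A\triangle D)^4.$$
Put $\gamma=64\delta^2(\mu^2+\delta^2)$. Averaging over $y_t$ and applying AM–GM to the terms containing $\mu^2$ gives
$$\begin{aligned}\mathbf E_0[z_t(A)^4]&=x(A)^4+6\delta^2x(A)^2x'(A)^2+\delta^4x'(A)^4\\&\le x(A)^4+24\delta^2x(A)^2x(A\triangle e)^2+\gamma\sum_{D\subseteq e}x(A\triangle D)^4.\end{aligned}$$
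By (2), the middle term is at most $12\delta^2\big(c_t(A)x(A)^4+c_t(A\triangle e)x(A\triangle e)^4\big)$.

Multiply by $w_t(A)$ and sum over $A$. By (3), the coefficient of $x(A)^4$ in the result is at most
$$w_t(A)\big(1+36\delta^2c_t(A)+8\gamma\big)\le e^{8\gamma}w_{t-1}(A).$$
Thus $e^{-8\gamma t}\sum_Aw_t(A)z_t(A)^4$, stopped at the leaf, is a supermartingale with initial value $1$. Using (3) again, $\mathbf E_0[\Psi]\le\exp(0.18+8\gamma q_0)$. The lemma follows because $512\delta^4q_0\le1/2$. ∎

### 2.2 A game with free queries

**Definition 5 (the $h$-game).** The vector $\sigma\in\{\pm1\}^U$ is uniformly random. A player adaptively queries pairs and *marks* items. Marking reveals nothing. A query is *free* if it contains an item that is already marked, and *paid* otherwise. The player may make at most $q_0$ paid queries and mark at most $2h$ items.

The player then stops and announces a vector $g\in[0,1]^U$. Let $g^+$ and $g^-$ be the sums of $g_u$ over the items with $\sigma_u=1$ and $\sigma_u=-1$, respectively. The player wins if at most $h/L^2$ marked items have $\sigma_u=-1$, and at least one of the following holds:

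- (W1) $g^+\ge h$ and $g^-\le g^+/7$;
- (W2) $\sum_{e\text{ paid}}\sigma_e\ge q_0/8$.

**Lemma 6.** *For every integer $h\in[L^2,\delta^{-2}L^{-3}]$, every strategy wins the $h$-game with probability at most $e^{-h/100}$.*

*Proof.* We may assume the strategy is deterministic. Number the marked items in order of marking, and let $J\subseteq[2h]$ be the positions of the negative ones. A win allows at most $(2h+1)^{h/L^2}=e^{O(h/L)}$ sets $J$. Fix one of them.

*Removing free queries.* Give the player hints $\xi_{u,a}\in\{\pm1\}$ for $u\in U$ and $a\in[2h]$. Given $\sigma$, the hints are independent of each other and of the oracle, and $\xi_{u,a}$ has mean $\delta\sigma_u$. Answer a free query between $u$ and the $a$-th marked item by $\xi_{u,a}$ if $a\notin J$, and by $-\xi_{u,a}$ if $a\in J$. If both items are marked, use the earlier mark.

No hint is used twice. So for each $\sigma$, a transcript whose negative marks are at positions $J$ has the same probability as in the real game. It suffices to bound the probability of (W1) or (W2) in this simulation.

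Given the hints, the $\sigma_u$ are independent with means $\tanh\big(\operatorname{artanh}(\delta)\sum_a\xi_{u,a}\big)$. Call $u$ *exceptional* if $|\sum_a\xi_{u,a}|>4\sqrt{hL}$. Since $2h\delta\le\sqrt{hL}$, Hoeffding's inequality shows that each item is exceptional with probability at most $n^{-2}$. These events are independent.

Replace the conditional law of each exceptional $\sigma_u$ by the uniform law. If there are $N$ exceptional items, each original probability is at most $2^N$ times the new one. Moreover, $\mathbf E[2^N]\le(1+n^{-2})^n\le2$.

At the cost of a factor $2$, we may therefore fix the hints and assume that all means have absolute value at most $\mu:=8\delta\sqrt{hL}\le8/L$. The player is now a decision tree of depth at most $q_0$, and Lemma 4 gives $\mathbf E_0[\Psi]\le e^{O(h/L)}$.

*The event (W1).* Let $\theta=1/27$ and $F=\prod_u(1+\theta g_u\sigma_u)$. Its coefficients satisfy $|\hat F(A)|\le e^{\theta\mu\|g\|_1}\prod_{u\in A}\theta g_u$. By Hölder's inequality,
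$$\sum_A|\hat F(A)z(A)|\le e^{\theta\mu\|g\|_1}\prod_u\big(1+2^{1/3}(\theta g_u)^{4/3}\big)^{3/4}\,\Psi^{1/4}\le e^{\theta(\mu+1/3)\|g\|_1}\Psi^{1/4}.$$
By (1), the nonnegative variable $F'=Fe^{-\theta(\mu+1/3)\|g\|_1}$ has mean at most $\mathbf E_0[\Psi^{1/4}]\le e^{O(h/L)}$.

On (W1) we have $\|g\|_1\ge h$ and $\sum_ug_u\sigma_u\ge\frac34\|g\|_1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\log F'\ge\theta\left(\tfrac34-\theta-\mu-\tfrac13\right)\|g\|_1\ge h/81.$$
By Markov's inequality, (W1) has probability at most $e^{-h/81+O(h/L)}$.

*The event (W2).* On this event, the paid answers satisfy
$$\sum_t(y_t-\delta\sigma_{e_t})\le-\delta q_0/16\qquad\text{or}\qquad\sum_ty_t\ge\delta q_0/16.$$
Let $p=\exp(-\delta^2q_0/512)$, which is at most $e^{-\Omega(hL)}$. By Azuma's inequality, the first event has probability at most $p$. The second has probability at most $p$ under fair answers. The density of the true leaf distribution with respect to fair answers is $z(\emptyset)\le\Psi^{1/4}$. By Hölder's inequality, the second event has true probability at most $\mathbf E_0[\Psi]^{1/4}p^{3/4}$.

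Summing over $J$, the winning probability is at most $e^{O(h/L)}(e^{-h/81}+e^{-\Omega(hL)})\le e^{-h/100}$. ∎

We will play several games at once. The following is the direct product argument for decision trees with a separate budget for each instance; see Shaltiel [Sha03].

**Lemma 7.** *Let $h$ be as in Lemma 6. A player interleaves $r$ independent $h$-games, respecting the budgets of each. When a game is stopped, its labels and all its oracle answers are revealed. The probability of winning all $r$ games is at most $e^{-rh/100}$.*

*Proof.* Let $v_s$ be the supremum, over all continuations, of the probability of winning game $s$ given its own history. Once that game is revealed, $v_s$ is the indicator of a win. Given the joint history, the games remain independent, and each is conditioned only on its own history. A move in game $s$, including its final revelation, changes only $v_s$ and does not increase it in expectation. Hence $\prod_sv_s$ is a supermartingale. By Lemma 6, its initial value is at most $e^{-rh/100}$. ∎

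## 3 The Lower Bound for Many Clusters

In this section each item joins a uniformly random cluster, independently of the others. Put
$$q=\left\lfloor\frac{k^2q_0}{4096L^2}\right\rfloor=\Theta\left(\frac{k^2}{\delta^4L^4}\right).$$

### 3.1 Few clusters have a large biased set

Consider a decision tree that outputs sets $B_1,\dots,B_k\subseteq V$ at each leaf. The *yield* of $V_i$ is the largest size of an output set $B_a$ with $|B_a\cap V_i|\ge\frac78|B_a|$, or $0$ if there is none. In the terminology of [PZ21], such a set is $(\frac38,V_i)$-biased.

**Lemma 8.** *Let $h$ be as in Lemma 6, and let $1\le r\le\lceil k/4\rceil$. For every decision tree of depth at most $q$, the probability that at least $r$ clusters have yield at least $2h$ is at most $e^{-rh/200}$.*

*Proof.* Let $d=\lfloor kq_0/(128h)\rfloor$, so that $d\ge kq_0/(256h)\ge1$. Define the *load* of an item at time $t$ by $\lambda_t(u)=\min\{\deg_t(u)/d,1\}$. The load of a set is the sum of the loads of its items.

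Call a query *light* if both its items have degree less than $d$ just before it. Let $p_t(i,j)$ count the light queries between $V_i$ and $V_j$ up to time $t$, with $p_t(i,i)$ counting those inside $V_i$. Then
$$\sum_j\lambda_t(V_j)\le2q/d,\qquad\sum_jp_t(i,j)\le d\,\lambda_t(V_i).\tag{4}$$

We say that $V_i$ *breaks* at the first time $t$ when $\lambda_t(V_i)\ge h$ or $p_t(i,i)\ge q_0/4$. If this never happens but its yield is at least $2h$, it breaks at the leaf. A cluster that has not broken strictly before time $t$ satisfies
$$\lambda_t(V_i)\le h+2,\qquad p_t(i,i)\le q_0/4+1.\tag{5}$$

*Choosing partners.* Suppose at least $r$ clusters have yield at least $2h$. Let $I$ index the first $r$ clusters to break, with ties resolved arbitrarily. For $i\in I$ with breaking time $t=t_i$, call $j$ *suitable* if
$$\lambda_t(V_j)\le h/L^2\qquad\text{and}\qquad p_t(i,j)\le q_0/8.\tag{6}$$
By (4), fewer than $2qL^2/(dh)\le k/8$ indices violate the first condition. By (4) and (5), fewer than $16dh/q_0\le k/8$ violate the second. So more than $3k/4\ge2r-1$ indices are suitable. We can therefore greedily choose distinct suitable partners $j(i)\notin I$ for all $i\in I$. By the choice of $I$, both $V_i$ and $V_{j(i)}$ satisfy (5) at time $t_i$.

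*Each pair wins a game.* View the run up to time $t_i$ as a play on $U_i=V_i\cup V_{j(i)}$, with $\sigma=1$ on $V_i$ and $\sigma=-1$ on $V_{j(i)}$. Mark an item when its degree in the whole query graph reaches $d$. The paid queries are then exactly the light queries inside $U_i$.

By (5) and (6), there are at most $5q_0/8+2\le q_0$ paid queries. There are at most $h+2+h/L^2\le2h$ marks, of which at most $h/L^2$ are negative. So the play is legal, and it wins in each of the three cases:

- If $\lambda_{t_i}(V_i)\ge h$, announcing the loads on $U_i$ satisfies (W1).
- If $p_{t_i}(i,i)\ge q_0/4$, then $\sum_{e\text{ paid}}\sigma_e\ge q_0/4-q_0/8$, which is (W2).
- If a set $B_a$ gives $V_i$ yield at least $2h$, announcing the indicator of $B_a\cap U_i$ satisfies (W1).

*The union bound.* Describe each of these $r$ plays by $i$, $j(i)$, $t_i$ and one of $k+1$ possible announcements (the loads, or one of the sets $B_a$). There are at most $(k^2n^2(k+1))^r\le n^{6r}$ descriptions. Fix one with disjoint pairs.

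Condition on the sets $U_i$, the clusters of all items outside them, and the answers to all pairs not contained in a single $U_i$. These answers are independent of how each $U_i$ is split. So the sets $U_i$ carry independent, uniformly random two-cluster instances.

The tree and the description now define a strategy as in Lemma 7. It stops game $i$ at time $t_i$, or earlier if the tree halts or a budget is about to be exceeded. Later queries inside $U_i$ are answered from the revealed game. This strategy wins all its games with probability at most $e^{-rh/100}$. Since $h\ge L^2$, we have $n^{6r}e^{-rh/100}\le e^{-rh/200}$. ∎

### 3.2 The final argument

*Proof of Theorem 1.* By the Chernoff bound, the random partition is $\frac12$-balanced with probability $1-o(1)$. Fix the algorithm's coins so that it succeeds with probability at least $\frac13$ on the random instance.

Cut its run into $H=\lceil T/q\rceil$ blocks of at most $q$ queries. We may assume $H\le n$, since otherwise the bound holds. A block number and an initial memory state determine a decision tree of depth at most $q$. Its output set $B_a$ consists of the items given name $a$ during the block. There are at most $2^Sn$ such trees.

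Define
$$K=200(S+3L),\quad h_0=\lceil\max\{L^2,4K/k\}\rceil,\quad h_\ell=2^\ell h_0,\quad r_\ell=\lceil K/h_\ell\rceil.$$
Let $\ell^*=O(L)$ be the first index with $h_{\ell^*}\ge K$. For $0\le\ell\le\ell^*$, we have $h_\ell=O(S)$, so $h_\ell\le\delta^{-2}L^{-3}$. We also have $r_\ell\le\lceil k/4\rceil$. Hence Lemma 8 applies, with failure probability at most $e^{-K/200}=e^{-S}n^{-3}$.

By the union bound, with probability at least $1-1/n$ the following holds for every tree and every $\ell\le\ell^*$: fewer than $K/h_\ell$ clusters have yield at least $2h_\ell$. In particular, no yield reaches $2h_{\ell^*}$. Grouping clusters by yield, the total yield of every tree is then at most
$$2h_0k+\sum_{\ell<\ell^*}4h_\ell\cdot\frac K{h_\ell}=O(kL^2+SL).\tag{7}$$

Take an instance on which (7) holds for all trees and the algorithm succeeds. Consider the output sets of the $H$ blocks actually executed. Those in which more than $\frac18$ of the items are misnamed contain at most $8\cdot n/16=n/2$ items in total. Each remaining set has size at most the yield, in its block, of the cluster matched to its name. Therefore
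$$H\cdot O(kL^2+SL)\ge n/2.$$
Since $kL^2+SL=o(n)$, we have $H\ge2$. Thus $T\ge qH/2=\Omega\big(nk^2/((S+k)\delta^4L^6)\big)$. ∎

## 4 Clustering Nearly-Balanced Instances in Small Memory

Let $\rho=b/k$, and put $X_{uv}=(\mathcal O(u,v)+\delta)/(2\delta)$. This variable has mean $1$ if $u,v$ share a cluster and mean $0$ otherwise. It satisfies $|X_{uv}|\le1/\delta$ and has variance $\nu=(1-\delta^2)/(4\delta^2)$ in both cases.

Below, $C$ is a sufficiently large constant. Numbers are stored to $O(L)$ bits, and an algorithm halts if it is about to exceed its stated budget.

### 4.1 Sampling and scoring

Call $R\subseteq V$ an *$M$-sample* if $|R|\le2M$ and $R$ contains at least $\rho M/4$ items of every cluster.

**Lemma 9.** *For an integer $k^2L\le M\le n/2$, one can draw two disjoint sets, described by $O(L)$ bits, that are both $M$-samples with probability $1-O(1/L)$.*

*Proof.* Take a prime $p\in[n,2n]$ and a uniformly random affine map $f:\mathbb F_p\to\mathbb F_p$. Use the sets of items with $f(v)\in[0,M)$ and with $f(v)\in[M,2M)$. Each has expected size at most $M$, and expected intersection at least $\rho M/2$ with each cluster. By pairwise independence, all these counts have variance at most their mean. Chebyshev's inequality bounds the total failure probability by $O(k/(\rho M))=O(1/L)$. ∎

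For an $M$-sample $R$ and a set $B$ of at most $m\le n$ items, define
$$\mathrm{score}(v,B)=\frac1{mM}\sum_{w\in R\setminus(B\cup\{v\})}X_{vw}\sum_{u\in B\setminus\{v\}}X_{uw}.$$

**Lemma 10.** *Fix $R$, $B$ and $v\in V_i$. The score has mean*
$$\frac{|(R\cap V_i)\setminus(B\cup\{v\})|\cdot|(B\cap V_i)\setminus\{v\}|}{mM}.$$
*With probability at least $1-n^{-4}$, it is within $O\big(\sqrt{L(\delta^{-2}+\delta^{-4}/m)/M}\big)$ of this mean. The scores of all items against $B$ can be produced with $O(nM)$ queries and $O(mL)$ bits. The same holds if $R$ is replaced by a subset.*

*Proof.* Every factor $X$ in the formula comes from a different pair. This gives the mean and shows that the terms for different $w$ are independent. By Hoeffding's inequality, $\frac1m\sum_uX_{uw}$ has sub-Gaussian norm $O(1+1/(\delta\sqrt m))$. Multiplying by $X_{vw}$ increases this norm by a factor of at most $1/\delta$. The deviation bound follows from (A2) in the appendix.

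To compute the scores, process the items in batches of $m$. For each batch and each $w$, compute $\sum_{u\in B}X_{uw}$ once and update the $m$ counters. A batch costs $O(mM)$ queries. ∎

### 4.2 Recovering one cluster at a time

> **Algorithm 1** OneAtATime$(V,k,\delta,m)$
>
> 1. Draw an $M$-sample with $M=\lceil Ck^2L/\delta^4\rceil$. Declare $u,v$ *equivalent* if $\mathrm{score}(v,\{u\})\ge\rho/10$, with this sample and size parameter $1$.
> 2. Draw a $\lceil Ck^2L/\delta^2\rceil$-sample $P$.
> 3. For each $u\in P$ that is equivalent to no smaller element of $P$:
>    - let $B$ consist of $u$ and the next $m-1$ elements of $P$ equivalent to $u$;
>    - give one new name to all items that pass a membership test against $B$;
>    - erase $B$.

*Proof of Theorem 2.* The score in Step 1 has mean at least $\rho/5$ for a pair in one cluster, and mean $0$ otherwise. By Lemma 10, with probability $1-o(1)$ the equivalence test is correct on all pairs at once.

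On this event, the sets $B$ are the first $m$ elements of each $P\cap V_i$. These exist for both choices of $m$ below. They depend only on $P$ and the partition, so we may analyze the membership tests for fixed sets. The algorithm runs $O(|P|^2)$ equivalence tests, which cost $O(k^6L^3/\delta^8)=O(nkL/\delta^2)$ queries and $O(L)$ bits.

For (a), take $m=\lceil8L/\delta^2\rceil+1$ and use the majority test of [MS17, PZ21]: accept $v$ if $\sum_{u\in B\setminus\{v\}}\mathcal O(u,v)>0$. Each test errs with probability at most $n^{-4}$. The $nk$ tests cost $O(nkm)$ queries, and the memory is $O(mL)$ bits.

For (b), take $m=\lceil S/L\rceil$, so that $2\le m\le\delta^{-2}$. Draw a new $M'$-sample with $M'=\lceil Ck^2L/(m\delta^4)\rceil\ge Ck^2Lm$. Accept $v$ if its score against $B$ with this sample is at least $\rho/20$. The mean is at least $\rho/10$ for members and $0$ for other items, and the deviation in Lemma 10 is less than $\rho/20$. All tests are therefore correct with probability $1-o(1)$. They cost $O(nkM')$ queries and $O(S)$ bits. ∎

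### 4.3 A matching algorithm for constant $k$

When $\delta$ is close to $n^{-1/2}$, the equivalence test would need more than $n$ common neighbours. We find the seeds spectrally instead. Constants in this subsection may depend on $k$ and $b$. Put
$$m=\lceil\min\{S/L,\ L+\delta^{-2}\}\rceil,\qquad M=\lceil CL(\delta^{-2}+\delta^{-4}/m)\rceil,\qquad\varepsilon=\rho/100.$$

> **Algorithm 2** SmallSeeds$(V,k,\delta,S)$
>
> 1. Store a uniformly random set $A$ of $m$ items. Draw $R_1,R_2$ by Lemma 9 and remove $A$ from both.
> 2. Let $x_w=(X_{uw})_{u\in A}$ and $W=\frac1{mM}\sum_{w\in R_1}(x_wx_w^\top-\nu I)$. The matrix $W$ is never stored.
> 3. Draw an $m\times k$ standard Gaussian matrix $G$. Compute $W^\ell G$ for $\ell=\lceil3\log_2n\rceil$, with one pass over $R_1$ per multiplication. Let $\hat\Pi$ be the projector onto its column span.
> 4. Let $N(u)=\{v\in A:\hat\Pi_{uv}\ge1/(2m)\}$. Call $u\in A$ *central* if more than $\varepsilon m$ items $u'\in A$ satisfy $|N(u)\triangle N(u')|\le2\varepsilon m$.
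> 5. Among the sets $N(u)$ with $u$ central, greedily choose a maximal family $B_1,B_2,\dots$ whose pairwise symmetric differences exceed $6\varepsilon m$.
> 6. Give each item $v$ the name $i$ that maximizes $\mathrm{score}(v,B_i)$, computed with $R_2$.

Write $A_i=A\cap V_i$. The hypothesis of Theorem 3 gives $M\le n/2$ when $C_0$ is large. Also $L\le m\le\rho M/8$. So with probability $1-o(1)$, each $A_i$ has at least $\rho m/2$ items, and both $R_1$ and $R_2$ have size at most $2M$ and keep at least $\rho M/8$ items of each cluster. We condition on such sets.

**Lemma 11.** *With probability $1-o(1)$, Step 5 returns exactly $k$ sets. After renumbering, $|B_i\triangle A_i|\le3\varepsilon m$ for all $i$.*

*Proof.* We have
$$\mathbf E[W]=\sum_i\frac{|R_1\cap V_i|}{mM}\mathbf 1_{A_i}\mathbf 1_{A_i}^\top.$$
This matrix has rank $k$, and its nonzero eigenvalues lie in $[\rho^2/16,2]$. The projector $\Pi$ onto its range has entries $1/|A_i|\ge1/m$ on $A_i\times A_i$, and $0$ elsewhere.

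Next, $\|x_wx_w^\top\|\le m/\delta^2$ and $\|\mathbf E[(x_wx_w^\top)^2]\|\le(m/\delta^2)(m+\delta^{-2})$. By matrix Bernstein (A3), with probability $1-o(1)$,
$$\|W-\mathbf E[W]\|=O\left(\sqrt{\frac{L(\delta^{-2}+\delta^{-4}/m)}M}+\frac L{M\delta^2}\right)=O(C^{-1/2}).$$
By (A4), the projector onto the top $k$ eigenvectors of $W$ is within $O(C^{-1/2})$ of $\Pi$. The corresponding eigenvalues are $\Omega(1)$ and are at least twice the absolute value of every other eigenvalue.

With probability $1-o(1)$, we have $\|G\|\le n$, and the projection of $G$ onto this eigenspace has least singular value at least $1/n$. Hence $\hat\Pi$ is within $O(n^22^{-\ell})=O(1/n)$ of the projector onto this eigenspace. Since $\|W\|\le3$ and the least singular value of $W^\ell G$ is $n^{-O(1)}$, working to $O(L)$ bits adds an error of at most $1/n$. Both $\hat\Pi$ and $\Pi$ have rank $k$, so $\|\hat\Pi-\Pi\|_F^2=O(1/C)$.

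Call $u\in A_i$ *accurate* if $|N(u)\triangle A_i|\le\varepsilon m$. Each element of $N(u)\triangle A_i$ contributes at least $1/(4m^2)$ to $\|\hat\Pi-\Pi\|_F^2$. So for large $C$, at most $\varepsilon m$ items are inaccurate.

Each $A_i$ therefore has at least $49\varepsilon m$ accurate items, all of which are central. Conversely, if $u$ is central, then $N(u)$ is within $2\varepsilon m$ of $N(u')$ for some accurate $u'$. It is thus within $3\varepsilon m$ of some $A_i$. Since $|A_i\triangle A_j|\ge100\varepsilon m$ for $i\ne j$, Step 5 selects exactly one set for each cluster. ∎

*Proof of Theorem 3.* The sets $B_i$ depend only on $G$ and the answers between $A$ and $R_1$. Every query in Step 6 contains an item of $R_2$, so these answers are independent of the sets $B_i$.

For $v\in V_i$ and $j\ne i$, Lemma 11 gives $|(B_i\cap V_i)\setminus\{v\}|\ge47\varepsilon m-1$ and $|B_j\cap V_i|\le3\varepsilon m$. The mean score against $B_i$ therefore exceeds the mean score against $B_j$ by $\Omega(\rho^2)$. By Lemma 10, with probability $1-o(1)$ all scores are within $O(C^{-1/2})$ of their means. Every item is then named correctly.

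The algorithm stores $O(m)$ numbers, computing entries of $\hat\Pi$ from $W^\ell G$ when they are needed. It thus uses $O(mL)=O(S)$ bits and polynomial time. Step 3 makes $O(LmM)$ queries and Step 6 makes $O(nM)$. Since $Lm=O(n)$, the total is $O(nM)=O(Q)$. ∎

## Appendix: Standard Inequalities

**(A1) Azuma–Hoeffding.** Suppose a martingale starts at $0$ and takes at most $t$ steps, each lying in a predictable interval of length $2$. Its final value is at least $a>0$ with probability at most $\exp(-a^2/(2t))$.

**(A2) Sub-Gaussian sums [Ver18, Section 2.6].** A sum of $t$ independent variables, each of sub-Gaussian norm at most $K$, deviates from its mean by more than $a$ with probability at most $2\exp(-ca^2/(tK^2))$. Here $c>0$ is an absolute constant.

**(A3) Matrix Bernstein [Tro12].** Let $Z_j$ be independent, mean-zero, symmetric $m\times m$ matrices with $\|Z_j\|\le K$ and $\|\sum_j\mathbf E[Z_j^2]\|\le v$. Then
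$$\Pr\Big[\Big\|\sum_jZ_j\Big\|\ge a\Big]\le2m\exp\left(-\frac{a^2/2}{v+Ka/3}\right).$$

**(A4) Weyl and Davis–Kahan [DK70].** Let $Z$ be positive semidefinite of rank $k$, with nonzero eigenvalues at least $\lambda$. Let $W$ be symmetric with $\|W-Z\|\le\eta\le\lambda/4$. Then the top $k$ eigenvalues of $W$ are at least $3\lambda/4$, and the others have absolute value at most $\lambda/4$. The projector onto the top $k$ eigenvectors of $W$ is within $2\eta/\lambda$, in operator norm, of the projector onto the range of $Z$.
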